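# How Much Unlabeled Data Does Efficient Domain Adaptation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domain adaptation is possible when the source and target distributions are close in the $H\Delta H$ distance and some member of $H$ predicts well on both. Under these assumptions the unlabeled target sample is statistically dispensable. We ask how much of it a *polynomial-time* learner needs. For threshold rules with weights in $\{-1,0,1\}$ on $N$ integer features of magnitude at most $R$, the answer is $R^2$, up to factors polynomial in $N$, unless NP = RP. A linear program adapts with this many examples. With fewer, it is NP-hard to beat random guessing, whatever form the predictor takes, even if covariate shift holds and the distance and the joint error are both zero. The same program has optimal dependence on $R$ in its labeled sample size and in the distance it tolerates. On Boolean features, an efficient learner that uses the target sample tolerates distance of order $1/N$, while one that ignores it cannot tolerate distance $2^{-N^{1-\gamma}}$ for any fixed $\gamma>0$.

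## 1 Introduction

In domain adaptation (DA), a learner sees labeled examples from a source distribution and unlabeled examples from a target distribution, and is tested on the target. Ben-David, Lu, Luu and Pál (2010) examined three assumptions relating the two distributions: small distance $d_{H\Delta H}$ between the marginals, small joint error $\lambda_H$, and covariate shift. They showed that the third cannot replace either of the first two. They also distinguished *conservative* learners, which choose a predictor without looking at the target sample, from non-conservative ones, and asked whether the latter have a provable advantage.

When the first two assumptions hold there seems to be little room for an advantage, since empirical risk minimization (ERM) on the source already succeeds. That guarantee, however, applies only to predictors in $H$. Many classes are efficiently learnable only by leaving $H$, and then $d_{H\Delta H}$ need not control the learner's output. This suggests two questions.

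- Can unlabeled target examples stand in for an intractable search over $H$?
- If so, how many are needed?

We answer them for a simple family of rules: add some features, subtract some others, and compare the total with a threshold.

### 1.1 Related work

The guarantee for ERM goes back to (Ben-David et al., 2006) and was extended in (Mansour et al., 2009). Stavropoulos (2026) sharpens it using multiaccuracy, given an agnostic learning oracle. Ben-David and Urner (2012) prove that unlabeled target data has statistical value under a different assumption, a bound on the weight ratio of the two distributions.

Computational work on distribution shift mostly lets the learner abstain or reject, with no promise about the target. Hardness results in those models appear in (Kalai and Kanade, 2021; Klivans et al., 2026), and Chandrasekaran et al. (2024) show that the distance itself is hard to compute. Our learner is promised that the distance is small and has nothing to certify.

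Gaps between statistical and computational sample complexity are known for supervised learning, under cryptographic or average-case assumptions (Decatur et al., 1999; Daniely et al., 2013) and, for specially built classes, under worst-case assumptions (Blanc et al., 2025). Closest in spirit is (Azar and Nadler, 2024), which exhibits a computational benefit of unlabeled data for sparse Gaussian classification, without distribution shift and under the low-degree conjecture. We know of no earlier matching bounds on the unlabeled sample size of efficient DA.

We borrow several tools. Our algorithm uses a loss that depends on the labels only through their correlations with the features, as in (Patrini et al., 2016) and (*Learning with Erasures*, arXiv:2612.39885). Chandrasekaran et al. (2024) compare such correlations across domains for the purpose of testing. Lemma 1 is a flat-extension argument in the style of (Curto and Fialkow, 1996); Guruswami et al. (2026) use one to prove hardness of a rank problem. Measures with vanishing line sums, and their description by divisibility of polynomials, come from discrete tomography (Hajdu and Tijdeman, 2001).

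### 1.2 Our Results

The table concerns realizable tasks with $N$ features in $\{-R,\dots,R\}$, at constant accuracy and confidence. The last row assumes NP $\ne$ RP, and each of its entries holds separately.

| Learner | Labeled examples | Unlabeled examples | Distance tolerated |
|---|---|---|---|
| ERM, unbounded time | $O(N+\log R)$ | none | constant |
| Linear program (Theorem 1) | $O(N^2R^2\log N)$ | $O(N^2R^2\log N)$ | $\Omega(1/(NR))$ |
| Any efficient learner (Theorem 2) | $>R^2/N^{60}$ | $>R^2/N^{60}$ | $<N^{60}/R$ |

All three exponents of $R$ are thus determined, and the two sample bounds hold at distance zero. Without a shift, the class is learnable in polynomial time from $O(N)$ examples, by fitting a general halfspace. So the cost of $R^2$ arises only when efficiency and adaptation are required together.

Theorem 3 treats Boolean features. With $N^\alpha$ unlabeled examples, $\alpha<1$, an efficient learner cannot tolerate distance $2^{-N^{1-\alpha-\gamma}}$. For conservative learners the exponent is optimal.

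Section 2 gives definitions and Section 3 the algorithm. Section 4 has two examples that explain the lower bounds, which are proved in Section 5.

## 2 Preliminary Definitions and Notation

A *task* consists of a source $Q$ and a target $P$, both distributions over $X\times\{\pm1\}$, with marginals $Q_X$ and $P_X$. Write $\mathrm{Err}^P(h)=\Pr_P[h(x)\ne y]$. For a class $H$, let

$$\lambda=\min_{h\in H}\big[\mathrm{Err}^P(h)+\mathrm{Err}^Q(h)\big],\qquad d=2\max_{h,h'\in H}\big|P_X(h\ne h')-Q_X(h\ne h')\big|.$$

Equivalently, $d=\max_{h,h'}|\mathbb E_P\,hh'-\mathbb E_Q\,hh'|$.

**Definition 1** (Unit-weight rules). Let $h_{w,b}(x)=1$ if $w\cdot x\ge b$, and $-1$ otherwise. The class $H_{N,R}$ consists of the functions $h_{w,b}$ on $\{-R,\dots,R\}^N$ with $w\in\{-1,0,1\}^N$ and $b\in\mathbb Z$. Its restriction to $\{0,1\}^N$ is $H_N$.

**Definition 2** (Ideal tasks). A task is *realizable* if a single $f\in H$ labels both distributions, so that covariate shift holds and $\lambda=0$. It is *ideal* if in addition $d=0$.

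**Definition 3** (Efficient learner). An *efficient learner* is a randomized algorithm that, given $N$ and $R$, draws $m=m(N,R)$ examples from $Q$ and $n=n(N,R)$ points from $P_X$, runs in time polynomial in $N$ and $R$, and outputs an arbitrary Boolean circuit $h$. It *$\epsilon$-succeeds* on a task if $\mathrm{Err}^P(h)\le\frac12-\epsilon$ with probability at least $\frac12+\epsilon$.

Inequalities between measures are pointwise. For a Laurent polynomial $S$, we write $S_j$ for its $j$th coefficient and $\|S\|_1=\sum_j|S_j|$.

We use the theorem of Valiant and Vazirani (1986) in the following form. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF formula, then NP = RP.

## 3 A Non-conservative Method

On a realizable task, every $h\in H$ has $\mathrm{Err}^P(h)\le \mathrm{Err}^Q(h)+d/2$. Since $\log|H_{N,R}|=O(N+\log R)$, this gives the first row of the table.

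To avoid searching $H$, we split a convex loss between the two samples. Let $\phi(x)=(1,x/R)$ and $W=4NR+1$. Given source examples $(x_i,y_i)$ and target points $x'_j$, minimize

$$\hat F(v)=\frac1n\sum_{j=1}^n\max\{1,|v\cdot\phi(x'_j)|\}-\frac1m\sum_{i=1}^m y_i\,v\cdot\phi(x_i)\qquad\text{over }\|v\|_1\le W.$$

This is a linear program. Output $\hat h=\mathrm{sign}(\hat v\cdot\phi)$ for a minimizer $\hat v$.

**Theorem 1** (Sufficiency). *There is a constant $C$ such that, for every task over $H_{N,R}$ and all $m,n\ge CW^2\epsilon^{-2}\log(2N/\delta)$, with probability at least $1-\delta$,*

$$\mathrm{Err}^P(\hat h)\le W(6\lambda+2d)+\epsilon .$$

*The same holds for $H_N$, with $R=1$.*

*Proof.* Let $F(v)=\mathbb E_P[\max\{1,|v\cdot\phi|\}-y\,v\cdot\phi]$. The integrand is nonnegative, and at least $1$ when $y\,v\cdot\phi\le0$. Hence $\mathrm{Err}^P(\hat h)\le F(\hat v)$.

Let $h^*=h_{w,b}$ attain $\lambda$, with $-NR\le b\le NR+1$. Put $v^*=(1-2b,\,2Rw)$. Then $\|v^*\|_1\le W$ and $h^*(x)\,v^*\cdot\phi(x)\ge1$ for all $x$. At $v^*$ the integrand vanishes where $h^*$ is correct and is at most $2W$ elsewhere. So $F(v^*)\le2W\lambda$.

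Every coordinate of $\phi$ is an average of members of $H$, because the constant $1$ lies in $H$ and

$$\frac{x_i}{R}=\frac1{2R}\sum_{b=-R+1}^{R}h_{\mathbf e_i,b}(x).$$

Therefore $\|\mathbb E_Ph^*\phi-\mathbb E_Qh^*\phi\|_\infty\le d$, and so $\|\mathbb E_P\,y\phi-\mathbb E_Q\,y\phi\|_\infty\le2\lambda+d$.

With probability $1-\delta$, both averages in $\hat F$ are within $\epsilon/4$ of their expectations for all $\|v\|_1\le W$. For the second this is Hoeffding's inequality and a union bound over coordinates. For the first it is the uniform deviation bound $O(W\sqrt{\log(2N/\delta)/n})$ for a 1-Lipschitz function of $\ell_1$-bounded linear forms (Bartlett and Mendelson, 2002). On this event $|\hat F-F|\le W(2\lambda+d)+\epsilon/2$ on the feasible set, so $F(\hat v)\le F(v^*)+2W(2\lambda+d)+\epsilon$. □

## 4 Demonstrating the Role of the Unlabeled Sample

Hardness of ERM does not by itself create a need for target data.

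**Example 1** (Hard ERM, easy adaptation). Let $H$ be the class of 2-term DNF formulas, for which ERM is NP-hard (Pitt and Valiant, 1988). On a realizable task with labeling $f$, output the conjunction of all clauses of at most two literals that hold on every positive source example. This errs only where $f=1$ and a retained clause fails.

For a given clause, that event is an intersection $A\cap A'$ of two concepts in $H$. Since $2\cdot1_{A\cap A'}=1_A+1_{A'}-1_{A\Delta A'}$, its probabilities under $P_X$ and $Q_X$ differ by at most $d$. So, with probability $1-\delta$, this conservative learner has target error $O(N^2(d+\log(N/\delta)/m))$.

The next example shows where a quadratic sample size comes from.

**Example 2** (A faint signal). In the plane, let $f(x)=\mathrm{sign}(x_1+g^*x_2)$ for an unknown sign $g^*$. Put $\xi_j^g=(j,(1-j)g)$, and let $y$ be a uniform sign. The source point is $y\xi_1^{g^*}=(y,0)$. The target point is $y\xi_0^{g^*}$ with probability $1-1/L$, and $y\xi_L^{g^*}$ otherwise.

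Every point has label $y$, and $\mathbb E[yx]=(1,0)$ in both domains. This is the kind of agreement that Theorem 1 uses. The labels of the common target points $(0,\pm1)$ depend on $g^*$, but only the rare target points reveal it.

Now mix each domain, in equal parts, with the law of $y\xi_L^g$ for a *uniform* sign $g$. These points have label $y$ whatever $g^*$ is. The correlations still agree, but $g^*$ now shows only as a bias of order $1/L$ between two events of constant probability. Detecting it takes order $L^2$ target points.

In this example $d$ is large. We will embed the example in higher dimension so that $d=0$, while $g^*$ becomes one bit of the solution to an NP-hard problem.

## 5 Impossibility Results

**Theorem 2** (Necessity of quadratic samples). *Assume* NP $\ne$ RP. *Fix $\epsilon>0$ and an integer $c\ge60$, and let $R=N^c$. For the classes $H_{N,R}$:*

1. *No efficient learner with $n\le R^2/N^{60}$ $\epsilon$-succeeds on all ideal tasks.*
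2. *No efficient learner with $m\le R^2/N^{60}$ $\epsilon$-succeeds on all ideal tasks.*
3. *No efficient learner $\epsilon$-succeeds on all realizable tasks with $d\le N^{60}/R$.*

Since $c$ is arbitrary, part 1 rules out $n=\mathrm{poly}(N)\,R^{2-\gamma}$ for every $\gamma>0$, with any polynomial number of labeled examples.

In the proofs, fixed constants are taken to be rational, and asymptotic notation refers to the number $\nu$ of variables of a formula. Small formulas are solved by exhaustive search.

### 5.1 Encoding a formula

The distance $d$ involves all pairs of hypotheses, including pairs that fit the source badly. The first lemma controls all pairs at once. Let $B=18!$.

**Lemma 1.** *From a 3-CNF formula $\Phi$ on $\nu$ variables one can construct in polynomial time a set of $N$ coordinates, including ones named $0,1,\dots,\nu$, and a set $\mathcal E=-\mathcal E\subseteq\{-1,0,1\}^N$ of size $O(N^2)$, with the following properties. If $\Phi$ has a unique satisfying assignment $z^*\in\{\pm1\}^\nu$, then:*

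*(a) Some $w^*\in\{-1,0,1\}^N$ is orthogonal to $\mathcal E$ and has $w^*_0=1$ and $w^*_i=z^*_i$ for $1\le i\le\nu$.*

*(b) For every $1\le i\le\nu$ and every $\Pi\in\{-1,0,1\}^{2\times N}$ there are $a,a'\in\mathcal E$ and integers $|b|,|b'|\le12B$ with*

$$\Pi\big(B(\mathbf e_0-z_i^*\mathbf e_i)+ba+b'a'\big)=0 .$$

*Proof.* The coordinates are the functions $F:\{\pm1\}^\nu\to\{-1,0,1\}$ that depend on at most 28 variables. Coordinate $0$ is the constant function $1$, and coordinate $i$ is the function $z_i$. The set $\mathcal E$ consists of the following vectors and their negatives:

- $\mathbf e_F+\mathbf e_G-\mathbf e_{F+G}$, whenever $F\ne G$ and $F,G,F+G$ are coordinates;
- $\mathbf e_F$, whenever there is a clause such that $F$ vanishes on all assignments satisfying that clause.

Taking $w_F^*=F(z^*)$ proves (a).

We claim that every real vector $\omega\perp\mathcal E$ with at most nine distinct entries satisfies $\omega_i=z_i^*\omega_0$. The first kind of equation makes $\omega$ odd in $F$ and additive over functions with disjoint supports. For a set $S$ of at most 28 variables, call $\pi\in\{\pm1\}^S$ *live* if $\omega$ is nonzero at the indicator function of $\pi$.

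Every subset sum of the values at the live assignments on $S$ is an entry of $\omega$. Since $t$ nonzero reals have at least $t+1$ distinct subset sums, $S$ has at most eight live assignments. By additivity, a live assignment has a live extension to any larger set of at most 28 variables.

Start from $S=\{i\}$. As long as adding at most three variables can increase the number of live assignments, add them. This stops with $|S|\le25$. Now each live $\pi$ on $S$ has exactly one live extension to each set with at most three further variables.

Given a live $\pi$ on $S$, define a full assignment $z$ by reading $z_j$ from the live extension of $\pi$ to $S\cup\{j\}$. Consider a clause with variable set $J$. For $j\in J$, the live extension to $S\cup\{j\}$ extends in turn to a live assignment on $S\cup J$, which must be the unique one. So the restriction of $z$ to $S\cup J$ is live. By the second kind of equation, it satisfies the clause. Hence $z=z^*$.

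Thus no assignment on $S$ other than $z^*|_S$ is live. Expanding the functions $1$ and $z_i$ in indicators of assignments on $S$ proves the claim.

For every $\theta\in\mathbb R^2$, the vector $\theta^\top\Pi$ has at most nine distinct entries. By the claim, every $\theta$ orthogonal to $\Pi\mathcal E$ is orthogonal to $\Pi(\mathbf e_0-z_i^*\mathbf e_i)$. This vector therefore lies in the span of at most two linearly independent vectors $\Pi a$. Its entries have magnitude at most 2, and those of each $\Pi a$ have magnitude at most 3. By Cramer's rule the coefficients are fractions with numerators at most 12 and denominators at most 18 in magnitude. Multiplying by $B$ gives (b). □

Fix $i$. Put $g^*=z_i^*$, $p=B\mathbf e_0$, $q=B\mathbf e_i$, and $\xi_j^g=gq+j(p-gq)$. As in Example 2,

$$\xi_0^g=gq,\qquad \xi_1^g=p,\qquad w^*\cdot\xi_j^g=\begin{cases}B&\text{if }g=g^*,\\ B(2j-1)&\text{if }g=-g^*.\end{cases}\tag{1}$$

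For $j\ge1$ the inner product is positive for both signs $g$, so these points can be labeled without knowing $z^*$.

**Lemma 2.** *Fix an efficient learner. Suppose that each uniquely satisfiable $\Phi$ and each $i$ are assigned a task $(P,Q)$ with polynomially bounded $N$ and $R$. Suppose that, given only $(\Phi,i)$, one can in polynomial time generate*

1. *an input for the learner within total variation distance $o(1)$ of $Q^m\times P_X^n$, and*
2. *pairs $(x,y)$ such that the law $D$ of $(x,z_i^*y)$ satisfies $P\ge(1-\epsilon)D$.*

*If the learner $\epsilon$-succeeds on all these tasks, then* NP = RP.

*Proof.* Run the learner on the generated input. With probability at least $\frac12+\epsilon-o(1)$, its output satisfies

$$\mathrm{Err}^D(h)\le\frac{1/2-\epsilon}{1-\epsilon}\le\frac12-\frac\epsilon2 .$$

In that case $z_i^*\,\mathbb E[y\,h(x)]\ge\epsilon$, and sampling reveals the sign of $\mathbb E[y\,h(x)]$. So we obtain $z_i^*$ with probability at least $\frac12+\frac\epsilon2$. Repetition and majority voting recover all bits of $z^*$, and the Valiant–Vazirani theorem applies. □

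### 5.2 Canceling the distance

By Lemma 1(b), every pair of hypotheses is blind to one direction from a polynomially long list. We therefore want a signed measure that sums to zero along all these directions. It should move mass from $\xi_1^{g^*}$ to $\xi_0^{g^*}$, and otherwise make only a small, well spread change at points with $j\ge1$.

For integers $k\ge2$ and $L\ge8k^2$, let

$$\beta=\tfrac13\delta_1+\tfrac13\delta_{L+1}+\tfrac13\,\mathrm{Unif}\{1,\dots,L\}.$$

**Lemma 3.** *There is a polynomial $K(Z)$ of degree at most $L$, divisible by $(1-Z)^k$, such that:*

*(a) $(1-Z)K=1-Z+V$, where $|V_j|\le192k^4L^{-1}\beta(j)$ for all $j$.*

*(b) For $1\le l\le k$, the $j$th coefficient of $Z^lK/(1-Z)^{l-1}$ has magnitude at most $192k^4L^{l-1}\beta(j)$.*

*Proof.* On polynomials of degree less than $k$, represent evaluation at $0$ using the inner product $\sum_{j=1}^LF(j)G(j)$. This gives a polynomial $\kappa$ of degree less than $k$ with $\sum_{j=1}^L\kappa(j)F(j)=F(0)$ for all such $F$. It follows that

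$$K(Z)=1-\sum_{j=1}^L\kappa(j)Z^j$$

vanishes to order at least $k$ at $Z=1$.

Let $M=\max_{[0,L]}|\kappa|$. Markov's inequality for polynomials gives $|\kappa'|\le2k^2M/L$ on $[0,L]$. So $|\kappa|\ge M/2$ on a subinterval of length $L/(4k^2)\ge2$, which contains at least $L/(8k^2)$ of the integers $1,\dots,L$. Hence

$$M\ge\kappa(0)=\sum_{j=1}^L\kappa(j)^2\ge\frac{LM^2}{32k^2}.$$

Thus $|\kappa|\le32k^2/L$ and $|\kappa'|\le64k^4/L^2$ on $[0,L]$.

The coefficients of $V$ are $-\kappa(1)$ at $j=1$, $\kappa(L)$ at $j=L+1$, and $\kappa(j-1)-\kappa(j)$ in between. We have $\beta\ge1/3$ at the two ends and $\beta\ge1/(3L)$ in between. This gives (a), and the same bounds give (b) for $l=1$.

Dividing by $1-Z$ takes partial sums of coefficients, and $\|K\|_1\le33k^2$. So for $l\ge2$ the coefficients in (b) have magnitude at most $33k^2L^{l-2}$. They are supported on $\{l,\dots,L+1\}$, which proves (b). □

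Let $T=3k^2L$. Define two distributions on $\{-T,\dots,T\}$:

$$\tau(t)=\frac{T-|t|}{T^2},\qquad\tilde\tau=\Big(1-\frac1k\Big)\tau+\frac1k\,\mathrm{Unif}\{-T,\dots,T\}.$$

**Lemma 4.** *There is a signed measure $\sigma$ on $\mathbb Z\times\mathbb Z^k$ that sums to zero along every line in each of the directions $(1,\mathbf e_1),\dots,(1,\mathbf e_k)$, and satisfies*

$$\sigma=(\delta_0-\delta_1)\times\tau^k+\rho,\qquad|\rho|\le\eta\,(\beta\times\tilde\tau^k),\qquad\eta=2100k^4/L .$$

*Proof.* Identify measures with Laurent polynomials in $Z,Y_1,\dots,Y_k$, and let $\mathcal T(Y)$ be the polynomial of $\tau^k$. Define

$$\sigma=\mathcal T(Y)\,\frac{K(Z)}{(1-Z)^{k-1}}\prod_{s=1}^k(1-ZY_s).$$

The factor $1-ZY_s$ makes all line sums in direction $(1,\mathbf e_s)$ vanish. Substituting $1-ZY_s=(1-Z)+Z(1-Y_s)$ gives

$$\sigma=\sum_{I\subseteq[k]}Z^{|I|}(1-Z)^{1-|I|}K(Z)\cdot\mathcal T(Y)\prod_{s\in I}(1-Y_s).$$

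We have $|\tau(t)-\tau(t-1)|\le(3k/T)\tilde\tau(t)$ and $\tau\le(1-1/k)^{-1}\tilde\tau$. As $(1-1/k)^{-k}\le4$, the factor in $Y$ of the term indexed by $I$ is bounded in magnitude by $4(3k/T)^{|I|}\tilde\tau^k$.

Remove $(1-Z)\mathcal T(Y)$ from the term $I=\emptyset$, and let $\rho$ be everything that remains. By Lemma 3,

$$|\rho|\le\frac{768k^4}{L}\Big(1+\frac{3kL}{T}\Big)^k(\beta\times\tilde\tau^k)\le\frac{768e\,k^4}{L}\,(\beta\times\tilde\tau^k).\qquad\square$$

*Proof of Theorem 2.* Apply Lemma 1 to a uniquely satisfiable $\Phi$, and fix $i$. List all vectors $ba+b'a'$ with $a,a'\in\mathcal E$ and integers $|b|,|b'|\le12B$ as $v_1,\dots,v_k$. Then $k=O(N^4)$, and every $v_s$ is orthogonal to $w^*$. Take $L=\lfloor R/(74Bk^3)\rfloor$. For large $N$ we have $L\ge8k^2$, and $\eta=O(N^{28}/R)$.

*The tasks.* For a measure $\mu$ on pairs $(j,t)$ and a sign $g$, let $\mu^g$ be its image under

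$$(j,t)\mapsto y\Big(\xi_j^g+\sum_{s=1}^kt_sv_s\Big),\tag{2}$$

averaged over a uniform sign $y$. For $0\le j\le L+1$ and $|t_s|\le T$, the entries of this point have magnitude at most $B(L+1)+24BkT\le R$. Put $\epsilon'=\epsilon/2$ and

$$D_0=(\delta_0\times\tau^k)^g,\qquad D_1=(\delta_1\times\tau^k)^g,\qquad\Gamma=\tfrac12\sum_{g=\pm1}(\beta\times\tilde\tau^k)^g,$$

$$\bar P=(1-\epsilon')D_0+\epsilon'\Gamma,\qquad\bar Q=(1-\epsilon')D_1+\epsilon'\Gamma.\tag{3}$$

By (1) and the symmetry of $\tau$, neither $D_0$ nor $D_1$ depends on $g$. Let $\Delta=(1-\epsilon')\rho^{g^*}$. It has total mass zero, and $|\Delta|\le2\eta\Gamma\le\epsilon'\Gamma$ for large $N$.

For parts 1, 2 and 3 respectively, take

$$(P_X,Q_X)=(\bar P+\Delta,\ \bar Q),\qquad(\bar P,\ \bar Q-\Delta),\qquad(\bar P,\ \bar Q).$$

These are probability distributions. Label them all by $f=h_{w^*,1}$.

*The distance.* Let $h,h'\in H_{N,R}$, and let $\Pi$ have their weight vectors as rows. By Lemma 1(b), $\Pi(p-g^*q+v_s)=0$ for some $s$. For $g=g^*$ and either sign $y$, the values of $h$ and $h'$ at the point (2) are therefore constant along lines in direction $(1,\mathbf e_s)$. Lemma 4 gives $\sigma^{g^*}(h\ne h')=0$.

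In parts 1 and 2 we have $P_X-Q_X=(1-\epsilon')\sigma^{g^*}$, so $d=0$. In part 3 the difference is $(1-\epsilon')\sigma^{g^*}-\Delta$, so $d\le2\eta\le N^{60}/R$.

*The simulation.* We can sample $\bar P$ and $\bar Q$ given only $(\Phi,i)$. All points of $\bar Q$ have $j\ge1$, so by (1) their label is the sign $y$ that we drew. This generates the learner's input in part 3.

For parts 1 and 2, both $\chi^2(\bar P+\Delta\,\|\,\bar P)$ and $\chi^2(\bar Q-\Delta\,\|\,\bar Q)$ are at most

$$\sum_{x:\,\Gamma(x)>0}\frac{\Delta(x)^2}{\epsilon'\Gamma(x)}\le\frac{4\eta^2}{\epsilon'}=O\Big(\frac{N^{56}}{R^2}\Big).\tag{4}$$

Relative entropy is at most $\chi^2$ and adds over independent draws. By Pinsker's inequality, omitting $\Delta$ changes the law of at most $R^2/N^{60}$ draws by $o(1)$ in total variation. So the first condition of Lemma 2 holds.

Finally, draw $x=y(q+\sum_st_sv_s)$ with $t\sim\tau^k$. Then $x\sim D_0$ and $f(x)=g^*y$. Since $P_X\ge(1-\epsilon')D_0$, the second condition holds as well. □

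There is no conflict with Theorem 1. In part 1 the true target marginal depends faintly on $g^*$, and a large enough sample reveals this bit.

### 5.3 Boolean features

The class $H_N$ contains the empty concept and every singleton. So the total variation distance between $P_X$ and $Q_X$ is at most $2^Nd$. When $d\le\epsilon2^{-N}$, any efficient halfspace learner therefore adapts conservatively on realizable tasks. The case $\alpha=0$ of the next theorem shows that this trivial guarantee is nearly the best possible.

**Theorem 3** (Exponential loss of tolerance). *Assume* NP $\ne$ RP. *Fix $\epsilon,\gamma>0$ and $0\le\alpha<1-\gamma$. No efficient learner for $H_N$ with $n\le N^\alpha$ $\epsilon$-succeeds on all realizable tasks with $d\le2^{-N^{1-\alpha-\gamma}}$.*

We write each integer feature in unary. A hypothesis may weight the bits of one feature differently, so we replace exact cancellation by a Fourier estimate.

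Start from Lemma 1 and fix $i$. Replicate coordinates $0$ and $i$ until each has $B$ copies. For each new copy, add $\pm(\mathbf e_{\rm copy}-\mathbf e_{\rm original})$ to $\mathcal E$, and extend $w^*$ by copying. Let $N_0$ be the resulting dimension and $k_0=|\mathcal E|$. Redefine $p$ and $q$ as the indicator vectors of the two sets of copies.

Then (1) still holds, and $u=p-g^*q$ lies in $\{-1,0,1\}^{N_0}$. By Lemma 1(b), for every $\Pi\in\{-1,0,1\}^{2\times N_0}$,

$$\Pi u\text{ is a sum of at most }C_0=26B\text{ vectors }\Pi a,\ a\in\mathcal E.\tag{5}$$

For an integer $T$ to be chosen, split $N=6TN_0$ bits into $N_0$ blocks of size $6T$. Let $U_v$ be uniform on the points whose vector of block sums is $3T\mathbf 1+v$. For $|j|\le T/4$, let $D_j^g$ be the law of $x\sim U_{yv}$, where

$$v=\xi_j^g+\sum_{t=1}^T\zeta_ta_t$$

and $y\in\{\pm1\}$, $\zeta_t\in\{0,1\}$, $a_t\in\mathcal E$ are independent and uniform.

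Let $f\in H_N$ give each bit the $w^*$-weight of its block, with threshold $3T\,w^*\cdot\mathbf 1+1$. By (1), $f(x)=y$ whenever $g=g^*$ or $j\ge1$. Since $\mathcal E=-\mathcal E$, neither $D_0=D_0^g$ nor $D_1=D_1^g$ depends on $g$.

**Lemma 5.** *If $r\ge1$ and $|j|+r\le T/4$, then for all $h,h'\in H_N$,*

$$\Big|\sum_{l=0}^r(-1)^l\binom rlD^{g^*}_{j+l}(h\ne h')\Big|\le(2N+1)^2\Big(\frac{4C_0^2k_0r}{T}\Big)^{r/2}.$$

*Proof.* Complementing all bits exchanges $U_v$ with $U_{-v}$ and preserves $H_N$. So we may fix $y=1$. The alternating sum of distributions is then the signed measure

$$\mu=\mathbb E\sum_{\zeta'\in\{0,1\}^r}(-1)^{\sum_l\zeta'_l}\,U_v,\qquad v=\xi_j^{g^*}+\sum_{l=1}^r\zeta'_lu+\sum_{t=1}^T\zeta_ta_t .$$

Let $w,w'$ be the weight vectors of $h,h'$. The pair $(w\cdot x,w'\cdot x)$ takes at most $(2N+1)^2$ values. By Fourier inversion it suffices to show, for every $\theta\in\mathbb R^2$, that

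$$\hat\mu=\int\exp\big(2\sqrt{-1}\;\theta\cdot(w\cdot x,w'\cdot x)\big)\,d\mu(x)$$

has modulus at most $(4C_0^2k_0r/T)^{r/2}$.

For $a\in\{-1,0,1\}^{N_0}$, let $a^-$ be the indicator vector of its negative entries. Form a $6T\times N_0$ binary matrix from

- the $r$ rows $u^-+\zeta'_lu$,
- the $T$ rows $a_t^-+\zeta_ta_t$, and
- $5T-r$ filler rows whose sum is $3T\mathbf 1+\xi_j^{g^*}-ru^--\sum_ta_t^-$.

The entries of that last vector lie in $[0,5T-r]$, so filler rows exist, and we choose them independently of $\zeta$ and $\zeta'$. Permute the rows uniformly, and then permute each column independently and uniformly. Reading the columns as blocks gives a sample from $U_v$.

Condition on the column permutations. They divide the bits into $6T$ *slots*, each with one bit from every block, and the rows are dealt to the slots uniformly. Let $\Pi_s\in\{-1,0,1\}^{2\times N_0}$ hold the weights $w,w'$ on slot $s$. Put

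$$\chi_s=|\sin(\theta\cdot\Pi_su)|,\qquad\psi_s=\frac1{k_0}\sum_{a\in\mathcal E}|\cos(\theta\cdot\Pi_sa)| .$$

Sum over $\zeta'$, average over $\zeta$, take the modulus, and then average over the $a_t$. The conditional value of $\hat\mu$ has modulus at most

$$2^r\,\mathbb E\Big[\prod_{s\in I}\chi_s\prod_{s\in J}\psi_s\Big],\tag{6}$$

where $I$ and $J$ are uniformly random disjoint sets of $r$ and $T$ slots.

By (5) and the subadditivity of $|\sin|$, some $a\in\mathcal E$ has $|\sin(\theta\cdot\Pi_sa)|\ge\chi_s/C_0$. Hence $\psi_s\le1-c_1\chi_s^2$, where $c_1=1/(2C_0^2k_0)$.

Let $\bar\chi$ be the root mean square of the $\chi_s$. Maclaurin's inequality says that the expected product over a random $t$-subset of a list of nonnegative numbers is at most the $t$th power of their mean. The mean of $\chi_s^2$ outside $I$ is at least $\bar\chi^2-r/(6T)$. Applying the inequality to $J$ given $I$, and then to $I$, bounds (6) by

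$$2^re^{r/2}\,\bar\chi^{\,r}e^{-c_1T\bar\chi^2}\le2^re^{r/2}\Big(\frac r{2ec_1T}\Big)^{r/2}=\Big(\frac{4C_0^2k_0r}T\Big)^{r/2}.\qquad\square$$

*Proof of Theorem 3.* Put $\gamma'=\gamma/6$ and $T=\lceil(N_0k_0)^{1/\gamma'}\rceil$, so that $N_0k_0\le N^{\gamma'}$. Set

$$L=\lceil N^{\alpha/2+\gamma'}\rceil,\qquad A=\lceil L^2N^{2\gamma'}\rceil,\qquad r=\Big\lfloor\frac T{8C_0^2k_0A}\Big\rfloor=\Omega(N^{1-\alpha-5\gamma'}).$$

Since $m$ and $n$ are polynomially bounded, we can choose a constant $k\ge2$ with $(m+n+1)N^{2-k\gamma'}=o(1)$. Take $K$, $V$ and $\beta$ from Lemma 3 for this $k$ and $L$. Define

$$G=\frac{2+Z+Z^{-1}}4,\qquad S=(1-Z)K\cdot(1-G^A)^r=1-Z+V+E,$$

where the last equality defines $E$.

*The term $E$ is negligible.* The polynomial $(1-Z)K$ has degree at most $2L$, has $\ell_1$ norm at most 3 for large $N$, and vanishes to order at least $k$ at 1. By Taylor's theorem its modulus at $Z=e^{\sqrt{-1}\,\theta}$ is at most $3(2L|\theta|)^k$. At the same point, for $|\theta|\le\pi$,

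$$0\le1-(1-G^A)^r\le r\cos^{2A}(\theta/2)\le re^{-A\theta^2/4}.$$

Maximizing the product over $\theta$ bounds every coefficient of $E$ by $3r(4kL^2/A)^{k/2}$. All exponents occurring in $E$ have magnitude at most $2Ar\le T/8$. Hence $\|E\|_1=O(N^{2-k\gamma'})$.

*The task.* Let $\Gamma=\frac12\sum_g\sum_j\beta(j)D_j^g$, and define $\bar P$ and $\bar Q$ by (3). Put

$$\Delta=(1-\epsilon')\sum_jV_jD_j^{g^*},\qquad\Delta^\pm=(1-\epsilon')\sum_j\max(\pm E_j,0)\,D_j^{g^*}.$$

We have $V(1)=E(1)=0$ and $|\Delta|\le(384k^4/L)\Gamma$. So for large $N$ the measures $\bar P+\Delta+\Delta^+$ and $\bar Q+\Delta^-$ are nonnegative and have the same mass, which lies between $1$ and $1+\|E\|_1$. Normalize them to obtain $P_X$ and $Q_X$, and label both by $f$.

*The distance.* The difference $P_X-Q_X$ equals $\sum_jS_jD_j^{g^*}$ times a factor in $(0,1]$. Since

$$1-G^A=-\frac{(1-Z)^2}{4Z}\sum_{l=0}^{A-1}G^l,$$

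we can write $S=(1-Z)^{2r}S'$, where $\|S'\|_1\le3(A/4)^r$ and the exponents of $S'$ have magnitude at most $2Ar$. As $2Ar+2r\le T/4$, Lemma 5 applies with $2r$ in place of $r$. For large $N$ it gives

$$d\le6(2N+1)^2\Big(\frac A4\Big)^r\Big(\frac{8C_0^2k_0r}T\Big)^r\le6(2N+1)^2\,4^{-r}\le2^{-N^{1-\alpha-\gamma}}.$$

*The simulation.* Give the learner labeled examples from $\bar Q$ and points from $\bar P$. Both can be generated from $(\Phi,i)$ as before. Omitting $\Delta^\pm$ changes the learner's input by $O((m+n)\|E\|_1)=o(1)$ in total variation. As in (4), omitting $\Delta$ changes it by $O(\sqrt n/L)=o(1)$.

Finally, $P_X\ge(1-\epsilon)D_0$ for large $N$, and a point drawn from $D_0^{+1}$ with sign $y$ has label $g^*y$. Lemma 2 applies. □

## 6 Conclusion

Small distance and small joint error make the target sample unnecessary for a learner with unlimited time. For unit-weight threshold rules, and assuming NP $\ne$ RP, a polynomial-time learner needs about $R^2$ target points even when both quantities are zero. That many suffice, and no polynomial amount of labeled source data can replace them.

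Our bounds determine the dependence on $R$ but not the polynomial factors in $N$, which we have not tried to optimize. On Boolean features, the number of unlabeled examples needed to tolerate an inverse-polynomial distance lies between $N^{1-o(1)}$ and $O(N^2\log N)$. Finding the correct exponent there remains open.

## References

E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2006.

S. Ben-David, T. Lu, T. Luu, and D. Pál. Impossibility theorems for domain adaptation. In *AISTATS*, 2010.

S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

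G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, and A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. arXiv:2406.09373, 2024.

R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 119, 1996.

A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29, 1999.

V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

L. Hajdu and R. Tijdeman. Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik*, 534, 2001.

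A. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. arXiv:2102.07802, 2021.

A. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

*Learning with Erasures*. arXiv:2612.39885.

Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

L. Pitt and L. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35, 1988.

K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701, 2026.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
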